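\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Making Average-Case Privacy Worst-Case in Polynomial Time:\\ A Memorization Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning algorithms are private on typical samples but not on every dataset. Known general methods for making such an algorithm $(\varepsilon,\delta)$-differentially private take superpolynomial time; the closest one inspects $n^{\Theta(\log(1/\delta)/\varepsilon)}$ subsets of the data. This paper gives a polynomial-time conversion for every algorithm whose output density can be evaluated. We assign a memorization coefficient to each training record. We then audit these coefficients along a random walk through other training sets that could have produced the same output. We show that (1) for inverse-polynomial $\delta$, an algorithm with sample size $n$ can be converted using $O(n/\varepsilon)$ records, which is optimal among polynomial-time black-box conversions, and (2) for every $\delta$, one run of the algorithm, $O(n\log^2(1/\delta))$ density evaluations and $O(n\log^2(1/\delta)/\varepsilon)$ records suffice, even when the average-case guarantee fails with probability almost $1/n$. Privacy is unconditional, and the average-case guarantee is used only for accuracy. We also prove that density access is necessary. As applications, we obtain efficient output perturbation for black-box estimators in any dimension and an efficient conversion from item-level to user-level privacy.
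\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork2006} constrains an algorithm on every pair of neighboring datasets, including pairs that sampling would almost never produce. Much of the effort in private learning goes into these atypical pairs. One first shows that a simple randomized estimator is private on well-behaved samples. One then designs a problem-specific repair, such as gradient clipping \cite{abadi2016} or a stable outlier filter \cite{tsfadia2022,brown2023}, to cover all other inputs.

The first step alone yields an \emph{average-case} guarantee, such as random DP \cite{hall2013} or Bayesian DP \cite{triastcyn2020}. However, such a guarantee promises nothing when the distributional assumption is wrong or when an adversary plants records \cite{steinke2020}. This raises the following question.
\begin{quote}
\emph{Can an algorithm that is private on typical data be converted, generically and in polynomial time, into one that is private on all data, at little cost in sample size?}
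\end{quote}

Existing conversions give up efficiency, generality or sample size. The extension theorem of \cite{borgs2018} optimizes over all datasets. The conversion of \cite{ghazi2023b}, which builds on \cite{kohli2023}, examines every way of deleting $\Theta(\log(1/\delta)/\varepsilon)$ records. It takes $n^{\Theta(\log n)}$ time already for $\varepsilon=1$ and $\delta=n^{-2}$, and it needs the average-case guarantee to hold on all of these subsets at once. Sample-and-aggregate \cite{nissim2007} is efficient, but it needs an aggregator for the output space, and privately averaging vectors in $\mathbb{R}^d$ takes about $\sqrt d$ blocks of data.

This question is motivated by the analysis of unclipped noisy gradient descent by Ding et al.~\cite{ding2025}. Using the signal--noise decomposition of \cite{cao2022}, they split the weights of a two-layer network into a shared signal, one memorization coefficient per training example, and the accumulated privacy noise. They argue that privacy holds on the event that all coefficients stay bounded, and that this event is likely under their data model. We borrow their terminology. In our analysis, privacy is governed by one coefficient per record, and it can be proved by comparing a memorization part with a signal part. We define both for an arbitrary algorithm, and we test the boundedness of the coefficients privately instead of assuming a data model.

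For a training set $S$ of $n$ records and an output $y$, the coefficient $\Phi_i$ is the drop in the log-likelihood of $y$ when record $i$ is replaced by a fresh one. Our conversion is a filter. It trains on a random subsample, audits the coefficients, and then either releases the unmodified output or abstains.

\begin{theorem}[Informal]\label{thm:informal}
Let $\A$ be any algorithm on $n$ records whose output density can be evaluated. There are two filters, each $(\varepsilon,\delta)$-DP for every $\A$. On i.i.d.\ data with $\PP[\Phi_i>O(1)]\le\beta$, they release the output of $\A$ with probability at least $3/4$ in the following regimes.
\begin{itemize}[leftmargin=1.5em]
\item When $\beta\lesssim\delta/n$, the first uses $O((n+\log(1/\delta))/\varepsilon)$ records and $O(n/\delta)$ calls to $\A$.
\item When $\beta\lesssim 1/(n\log^2(1/\delta))$, the second uses $O(n\log^2(1/\delta)/\varepsilon)$ records, one run of $\A$, and $O(n\log^2(1/\delta))$ density evaluations.
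\end{itemize}
Conversely, every black-box conversion with $Q$ calls needs $\Omega(n\log(1/\delta)/(\varepsilon\log Q))$ records, and one that cannot evaluate densities needs $\Omega(n/\delta)$ records.
\end{theorem}

Theorem~\ref{thm:informal} has two consequences. \textbf{1)} For $\delta=n^{-\Theta(1)}$, the optimal sample size of a polynomial-time conversion is $\Theta(n/\varepsilon)$. \textbf{2)} A guarantee that fails with probability nearly $1/n$, under one distribution, can be turned efficiently into a worst-case guarantee with cryptographically small $\delta$.

The difficulty is that the audit itself can leak. Suppose we release $y$ whenever all coefficients are small. The test may pass on $S$ and fail on every training set that omits some record, in which case the release reveals that record. Testing the neighbors of $S$, then their neighbors, and so on leads to the exhaustive search described above. We replace this search by a Metropolis walk on the posterior distribution of the training set given $y$. The probability that the walk meets a large coefficient is nearly superharmonic. This property forces the release probability to vary slowly between neighboring training sets, so the test needs no further test. The walk does not need to mix.

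\begin{corollary}[Informal]
With a factor $O(\log^2(1/\delta)/\varepsilon)$ more data and $O(n\log^2(1/\delta))$ evaluations, the following hold.
\begin{itemize}[leftmargin=1.5em]
\item Any estimator with values in $\mathbb{R}^d$ can be released under $(\varepsilon,\delta)$-DP with Gaussian noise scaled to its \emph{typical} replace-one sensitivity.
\item Any algorithm with computable densities and item-level privacy parameter about $1/\sqrt m$ can be made $(\varepsilon,\delta)$-DP for users who hold $m$ items each.
\end{itemize}
\end{corollary}

Our contributions are as follows.
\begin{itemize}[leftmargin=1.5em]
\item We give, to our knowledge, the first polynomial-time conversion from average-case to worst-case privacy that applies to arbitrary output spaces with polylogarithmic sample overhead.
\item We introduce the walk audit and prove its privacy through an energy inequality that holds for every algorithm and every dataset.
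\item We prove lower bounds on the sample size, on the type of access to $\A$, and on the strength of the average-case guarantee. For superpolynomially small $\delta$, a factor $O(\log(1/\delta))$ remains between our best upper and lower bounds on the sample size.
\end{itemize}
All proofs are in the Appendix. They do not rely on the results of \cite{ding2025}.

\section{Related Work}

\noindent\textbf{Average-Case Privacy.}
Random DP \cite{hall2013} requires indistinguishability only with high probability over the data, and the guarantee stated in \cite{ding2025} is of this kind. Bun et al.~\cite{bun2023} relate DP to replicability and perfect generalization, and deduce that $\delta$ can be reduced at a quadratic cost in sample size. Their route uses correlated sampling, which is not efficient in general. Blanc, Pires and Pitassi \cite{blanc2026} show that privacy notions satisfying natural axioms have sample complexity polynomially related to that of DP. Worst-case and average-case stability are compared in \cite{chakraborty2026}. Our focus is the computational cost of the conversion.

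\medskip\noindent\textbf{Black-Box Privatization.}
Propose-test-release \cite{dwork2009} needs the distance to the nearest bad dataset, which is hard to compute in general. Subsampling gives an efficient substitute when a function returns one fixed value on most subsamples \cite{smith2013}. The methods of \cite{kohli2023,ghazi2023a,ghazi2023b,linder2025} search over deletions and make $n^{\Theta(\log(1/\delta)/\varepsilon)}$ or more evaluations. They discard fewer records than we do. Trade-offs between sample size and the number of evaluations are known for real-valued statistics \cite{steinke2025} and monotone statistics \cite{brown2026}, and our first lower bound adapts the hidden-subset argument of \cite{linder2025,steinke2025}. The plausible deniability test of \cite{bindschaedler2017} releases an output generated from one record if many other records could have generated it. This resembles the case $n=1$ of our problem. For large $n$, an independent training set usually gives the output exponentially smaller likelihood, so alternative explanations cannot be found by direct sampling.

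\medskip\noindent\textbf{Technical Tools.}
The record-by-record Metropolis chain is used in \cite{ju2022} for Bayesian inference from private releases. That a chain started at the true sample is stationary without mixing underlies the tests of \cite{besag1989}. Geometric numbers of repetitions appear in private selection \cite{liu2019}, and subsampling is used to upgrade a weaker guarantee to DP in \cite{li2012}. Our energy inequality is a discrete form of Moser's estimate for negative powers of supersolutions \cite{moser1961,delmotte1999}.

\section{Preliminaries}

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/20]$, $K\ge2$ and $\ell=\lceil\log_2(1/\delta)\rceil$.

\begin{definition}[\cite{dwork2006}]
An algorithm $\W$ is $(\varepsilon,\delta)$-DP if $\PP[\W(D)\in B]\le e^{\varepsilon}\PP[\W(D')\in B]+\delta$ for every event $B$ and all datasets $D,D'$ that differ in one record.
\end{definition}

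\noindent\textbf{Learner Model.}
A learner $\A$ maps $S\in\cZ^n$ to a random output in $\cY$ with a finite, jointly measurable density $a(y\mid S)$ with respect to a fixed measure. A \emph{call} to $\A$ names a training set $S$ and either draws from $\A(S)$ or evaluates $a(y\mid S)$ at a given $y$. Our filters use only ratios of densities at the same $y$. We measure time by the expected number of calls and assume exact arithmetic; the remaining work is elementary sampling and bookkeeping. The model covers output perturbation of any computable estimator, adaptive compositions of Gaussian and Laplace mechanisms with the transcript as output, and sampling from a deterministically fitted model with an explicit likelihood.

\begin{definition}[Memorization Coefficient]\label{def:avg}
Let $S^{i\leftarrow z}$ be $S$ with its $i$-th record replaced by $z$. When $a(y\mid S)>0$, set
\[
\Phi_i(y;S,z)=\ln\frac{a(y\mid S)}{a(y\mid S^{i\leftarrow z})}\in(-\infty,\infty].
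\]
We call $\A$ \emph{$(K,\beta)$-private on average} under a distribution $\cD$ if $\PP[\Phi_i(y;S,z)>\ln K]\le\beta$, where $(S,z)\sim\cD^{n+1}$, $i$ is uniform in $[n]$, and $y\sim\A(S)$.
\end{definition}

This requirement is weak. If $\A(S)$ and $\A(S^{i\leftarrow z})$ are $(\varepsilon_0,\delta_0)$-indistinguishable with probability $1-\beta_0$, then it holds with $K=2e^{\varepsilon_0}$ and $\beta=\beta_0+2\delta_0$ (Lemma~\ref{lem:rdp}).

\medskip\noindent\textbf{Noisy Gradient Descent.}
Let $y$ be the trajectory of $\mathbf w_{t+1}=\mathbf w_t-\eta(\nabla L_S(\mathbf w_t)+\mathbf z_t)$ with independent $\mathbf z_t\sim\mathcal N(0,\sigma^2I)$. Writing $\Delta_t=\nabla L_S(\mathbf w_t)-\nabla L_{S^{i\leftarrow z}}(\mathbf w_t)$, we have
\[
\Phi_i=\frac1{2\sigma^2}\sum_t\big(\|\Delta_t\|_2^2+2\langle\mathbf z_t,\Delta_t\rangle\big).
\]
The two terms measure the accumulated contribution of one example and its overlap with the privacy noise. They are the counterparts of the quantities tracked in \cite{ding2025}. When $L_S$ is a sum over examples, clipping already repairs this algorithm. Our filters are meant for learners that have no such structure.

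\begin{definition}[Wrapper]
A wrapper $\W$ receives $D\in\cZ^N$, makes calls to $\A$, and returns an element of $\cY\cup\{\bot\}$.
\begin{itemize}[leftmargin=1.5em]
\item It is \emph{$(\varepsilon,\delta)$-private} if $\W^{\A}$ is $(\varepsilon,\delta)$-DP for every learner $\A$.
\item It is \emph{$(K,\beta)$-faithful} if the following holds whenever $\A$ is $(K,\beta)$-private on average under $\cD$. For $D\sim\cD^N$, the output can be coupled with $y^*\sim\A(S)$, $S\sim\cD^n$, so that it equals $y^*$ with probability at least $3/4$ and equals $\bot$ otherwise.
\end{itemize}
\end{definition}

The wrapper is not told $\cD$, and faithfulness transfers every statistical guarantee of $\A$. The constant $3/4$ can be improved by running the wrapper on $k$ disjoint blocks and returning the first answer other than $\bot$. This preserves privacy, abstains with probability at most $4^{-k}$, and multiplies the probability of any set of bad outputs by at most $4/3$.

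\section{Main Results}

Both wrappers follow one template. For a \emph{pool} $E\subseteq[N]$ with $|E|>n$, let $\Omega_E$ be the set of $n$-tuples of distinct indices in $E$. For $s\in\Omega_E$, write $D_s$ for the corresponding training set and $a(y\mid s)=a(y\mid D_s)$. A \emph{probe} from $(s,y)$ draws a uniform position $i\in[n]$ and a uniform index $e\in E\setminus s$, and forms $s'$ by replacing $s_i$ with $e$. It raises an \emph{alarm} if $a(y\mid s)>K\,a(y\mid s')$, that is, if the memorization coefficient exceeds $\ln K$. A \emph{trial} is a random sequence of probes, specified in each subsection below. Geometric variables take values in $\{0,1,2,\dots\}$.

\medskip\noindent\textbf{The Filter.}
Given parameters $M>n$, $\tau>0$ and an integer $J\ge1$, let $N=1+\lceil(20M+80\ln(1/\delta))/\varepsilon\rceil$.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Put each index in the pool $E$ independently with probability $p=\varepsilon/10$. If $|E|\le n$, return $\bot$.
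\item Draw $s$ uniformly from $\Omega_E$ and draw $y\sim\A(D_s)$.
\item Let $G$ be the sum of $J$ independent geometric variables of mean $1/\tau$. Run $G$ independent trials. If any of them raises an alarm, return $\bot$.
\item Return $y$ with probability $9/10$, and $\bot$ otherwise.
\end{enumerate}

Let $v_E(s,y)$ be the probability that one trial raises an alarm. By Lemma~\ref{lem:geom}, Step 3 is passed with probability
\[
F_E(s,y)=\Big(\frac{\tau}{\tau+v_E(s,y)}\Big)^J .
\]
We split the outputs that pass according to whether a given record was used to produce them.

\begin{definition}[Signal--Memorization Decomposition]\label{def:decomp}
For $c\in E$, the sub-probability density of the outputs that pass Step 3 is
\[
b_E(y)=\underbrace{\frac1{|\Omega_E|}\sum_{s\not\ni c}a(y\mid s)F_E(s,y)}_{\Gamma_{E,c}(y)}
+\underbrace{\frac1{|\Omega_E|}\sum_{s\ni c}a(y\mid s)F_E(s,y)}_{\Psi_{E,c}(y)},
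\]
where terms with $a(y\mid s)=0$ are zero. We call $\Gamma_{E,c}$ the \emph{signal part} and $\Psi_{E,c}$ the \emph{memorization part}. We write $\mu_E(B)=\int_Bb_E$, with $\mu_E=0$ if $|E|\le n$, and $\bar a_E(y)=|\Omega_E|^{-1}\sum_sa(y\mid s)$.
\end{definition}

One planted record may make the audit fail much more often. Step 1 hides this effect, because the record is rarely in the pool. It therefore suffices to show that no record makes an output much \emph{more} likely.

\begin{lemma}\label{lem:onesided}
Suppose that for every dataset, pool $E$, index $c\in E$ with $|E\setminus\{c\}|\ge M$, and event $B\subseteq\cY$,
\begin{equation}\label{eq:onesided}
\mu_E(B)\le6\,\mu_{E\setminus\{c\}}(B)+2\delta .
\end{equation}
Then the filter is $(\varepsilon,\delta)$-DP.
\end{lemma}

\subsection{Resampling Audit}

The first audit asks whether $\A$ ever memorizes on this pool.

\begin{condition}[Conditions of the Resampling Audit]\label{con:resample}
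Set $M=2Kn$, $J=1$ and $\tau=\delta/n$. A trial draws a new uniform $\tilde s\in\Omega_E$ and a new $\tilde y\sim\A(D_{\tilde s})$, and makes one probe from $(\tilde s,\tilde y)$.
\end{condition}

\begin{theorem}\label{thm:resample}
Under Condition~\ref{con:resample}, the filter is $(\varepsilon,\delta)$-private and $(K,\delta/(10n))$-faithful. It uses
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item $N=O((Kn+\log(1/\delta))/\varepsilon)$ records;
\item $O(n/\delta)$ calls in expectation.
\end{itemize}
\end{theorem}

Here the alarm probability $v_E$ does not depend on $(s,y)$. Outputs that memorize a given record have probability at most $nv_E$, and they pass with probability at most $\tau/v_E$, so they contribute at most $\delta$. This audit must detect events of probability about $\delta$, which is too slow when $\delta$ is negligible.

\subsection{Walk Audit}

The second audit examines only the output $y$ that is about to be released.

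\begin{condition}[Conditions of the Walk Audit]\label{con:walk}
Choose an integer $1\le J\le\ell$ and set
\[
\tau=2^{-1-\ell/J},\qquad T=5KJn,\qquad M=18KJ\ell n,\qquad Q_J=JT/\tau=10KJ^22^{\ell/J}n .
\]
A trial starts at the tuple $s$ of Step 2, keeps $y$ fixed, and takes a geometric number of steps with mean $T$. Each step makes a probe from the current tuple $s$ and moves to the proposed tuple $s'$ with probability $\min\{1,a(y\mid s')/a(y\mid s)\}$.
\end{condition}

If record $c$ is needed to explain $y$, the walk soon tries to replace it and raises an alarm. Otherwise the walk moves to tuples that avoid $c$. The next proposition shows that these tuples pass the audit with comparable total weight.

\begin{proposition}\label{prop:walk}
Under Condition~\ref{con:walk}, for every learner, dataset and output $y$, and every $c\in E$ with $|E\setminus\{c\}|\ge M$:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
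\item $\Psi_{E,c}(y)\le2\,\Gamma_{E,c}(y)+2\delta\,\bar a_E(y)$;
\item $\Gamma_{E,c}(y)\le2\,b_{E\setminus\{c\}}(y)$.
\end{itemize}
\end{proposition}

Thus the signal part dominates the memorization part on every dataset, and it survives the deletion of $c$.

\begin{theorem}\label{thm:walk}
Under Condition~\ref{con:walk}, the filter is $(\varepsilon,\delta)$-private and $(K,1/(10Q_J))$-faithful. It uses
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item $N=O(KJ\ell n/\varepsilon)$ records;
\item at most one draw from $\A$ and, in expectation, at most $Q_J+1$ density evaluations.
\end{itemize}
In particular, $J=\ell$ gives $N=O(K\ell^2n/\varepsilon)$ and $Q_J=20K\ell^2n$.
\end{theorem}

By Lemma~\ref{lem:rdp}, the theorem applies to every $(\varepsilon_0,\delta_0)$-DP learner with $K=2e^{\varepsilon_0}$ and $\delta_0\le1/(400K\ell^2n)$. For learners with computable densities, this makes the reduction of $\delta$ in \cite{bun2023} efficient and lowers its sample size from quadratic to nearly linear in $n$.

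\subsection{Lower Bounds}

The costs of our filters do not depend on $\cZ$ or $\cY$. We now bound all wrappers with this property.

\begin{theorem}\label{thm:lower}
Fix $n,N,\varepsilon$, as well as $Q\ge1$, $\beta>0$ and $\delta\le\varepsilon/8$. Suppose that for all finite $\cZ$ and $\cY$ there is an $(\varepsilon,\delta)$-private, $(2,\beta)$-faithful wrapper on $N$ records that makes at most $Q$ calls in expectation, for every input and learner. Then:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $N\ge\dfrac{n}{\ln(2Q)}\Big\lfloor\dfrac1\varepsilon\ln\dfrac{\varepsilon}{8\delta}\Big\rfloor$.
\item If the wrappers never evaluate densities, then $N\ge n/(2\delta)$.
\item If $\beta\ge1/n$, then $N\ge1/(2\delta)$.
\end{enumerate}
\end{theorem}

Let $K$ be constant, $\delta\le\varepsilon^2/64$ and $Q=n^{O(1)}$. Part (a) gives $N=\Omega(n\ell/(\varepsilon\log n))$. For $\delta=n^{-\Theta(1)}$ this is $\Omega(n/\varepsilon)$, which Theorem~\ref{thm:resample} attains. For $\delta=n^{-\omega(1)}$, no polynomial-time wrapper achieves $O(n/\varepsilon)$. In that range, Theorem~\ref{thm:walk} with $J=\lceil\ell/\log_2n\rceil$ makes $O(\ell^2n^2)$ calls and uses $O(n\ell^2/(\varepsilon\log n))$ records.

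Part (b) shows that without densities nothing beats the trivial wrapper, which trains on a random $\delta$ fraction of the data. Part (c) shows that the requirement on $\beta$ in Theorem~\ref{thm:walk} can be relaxed by at most a factor $O(\ell^2)$, unless $N=\Omega(1/\delta)$.

\section{Applications}

\noindent\textbf{Black-box estimators.}
The first application concerns an arbitrary function, for example the weights returned by a non-private training procedure.

\begin{corollary}\label{cor:blackbox}
Let $f:\cZ^n\to\mathbb R^d$, $\Delta>0$, $\beta=1/(600\ell^2n)$ and $\sigma=\Delta\sqrt{8\ln(2/\beta)}$. There is an algorithm on $O(\ell^2n/\varepsilon)$ records that evaluates $f$ an expected $O(\ell^2n)$ times and is $(\varepsilon,\delta)$-DP for every $f$. Suppose that the records are i.i.d.\ from $\cD$ and that
\[
\PP\big[\|f(S)-f(S^{i\leftarrow z})\|_2>\Delta\big]\le\beta/2
\]
for $(S,z)\sim\cD^{n+1}$ and uniform $i$. Then the output can be coupled with $f(S)+\mathcal N(0,\sigma^2I_d)$ so that the two are equal with probability at least $3/4$, and the output is $\bot$ otherwise.
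\end{corollary}

Neither cost depends on $d$. The closest earlier mechanism for vector-valued functions \cite{ghazi2023a} makes $n^{\Theta(\ell/\varepsilon)}$ evaluations and needs the sensitivity bound on all of the subsets that it examines.

\medskip\noindent\textbf{User-level privacy.}
Suppose that each user holds $m$ i.i.d.\ items. Ghazi et al.~\cite{ghazi2023b} showed that item-level DP algorithms can be converted into user-level ones with a saving of about $\sqrt m$ in the number of users, using the exhaustive search described above. For learners with computable densities, the search is unnecessary.

\begin{corollary}\label{cor:user}
Let $\beta=1/(1600\ell^2n)$. Let $\A$ be a learner on $nm$ items that is $(\varepsilon_1,\delta_1)$-DP with respect to one item, where $0<\varepsilon_1\le(8m\ln(20/\beta))^{-1/2}$ and $\delta_1\le\beta\varepsilon_1/(80m)$. There is a user-level $(\varepsilon,\delta)$-DP algorithm on $O(\ell^2n/\varepsilon)$ users that runs $\A$ at most once and evaluates its density an expected $O(\ell^2n)$ times. On i.i.d.\ items, its output can be coupled with that of $\A$ so that the two are equal with probability at least $3/4$, and the output is $\bot$ otherwise.
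\end{corollary}

If $\A$ needs $\widetilde O(n_1/\varepsilon_1)$ items, then $\widetilde O((1+n_1/\sqrt m)/\varepsilon)$ users suffice.

\section{Conclusion}

We showed that privacy on typical data can be turned into differential privacy in polynomial time whenever output densities can be evaluated, and that black-box conversions need this access. The conversion audits per-record memorization coefficients, and its proof shows that a signal part dominates a memorization part on every dataset. The sample size is optimal for inverse-polynomial $\delta$. For smaller $\delta$ we have not determined the optimal overhead, which lies between $\ell/(\varepsilon\log n)$ and $\ell^2/(\varepsilon\log n)$ up to constants. Our results are theoretical, and we have not optimized the constants.

\newpage
\appendix

\section{Notations Table}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Description}\\
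\midrule
$n$, $N$&Sample sizes of the learner and of the wrapper\\
$a(y\mid S)$, $\Phi_i$&Output density and memorization coefficient\\
$K$, $\beta$&Parameters of average-case privacy\\
$\ell$&$\lceil\log_2(1/\delta)\rceil$\\
$E$, $E^-$, $\Omega_E$&Pool, the pool $E\setminus\{c\}$, and the $n$-tuples of distinct indices in $E$\\
$M$&Pool size from which the privacy analysis applies\\
$J/\tau$, $T$&Expected number of trials and expected length of a walk\\
$v_E$, $F_E$&Probability that a trial raises an alarm, and that the audit is passed\\
$\bar a_E$, $b_E$, $\mu_E$&Output density before the audit, density after it, and the measure of $b_E$\\
$\Gamma_{E,c}$, $\Psi_{E,c}$&Signal and memorization parts of $b_E$\\
\bottomrule
\end{tabular}
\end{center}

\section{Support Lemmas}

\begin{lemma}\label{lem:rdp}
Suppose that with probability at least $1-\beta_0$ over $(S,z,i)$, every event $B$ satisfies $\PP[\A(S)\in B]\le e^{\varepsilon_0}\PP[\A(S^{i\leftarrow z})\in B]+\delta_0$. Then $\A$ is $(2e^{\varepsilon_0},\beta_0+2\delta_0)$-private on average.
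\end{lemma}
\begin{proof}
Fix such a triple and let $B=\{y:a(y\mid S)>2e^{\varepsilon_0}a(y\mid S^{i\leftarrow z})\}$. Then $\PP[\A(S)\in B]\le\frac12\PP[\A(S)\in B]+\delta_0$, so this probability is at most $2\delta_0$.
\end{proof}

\begin{lemma}\label{lem:geom}
The variable $G$ of Step 3 satisfies $\E(1-v)^G=(\tau/(\tau+v))^J$ for all $v\in[0,1]$.
\end{lemma}
\begin{proof}
Each of the $J$ independent summands contributes the factor $\sum_{k\ge0}\frac{\tau}{1+\tau}\big(\frac{1-v}{1+\tau}\big)^k=\frac{\tau}{\tau+v}$.
\end{proof}

\begin{lemma}\label{lem:power}
For $x,x'>0$ and $J\ge1$,
\[
(x'-x)\big(x^{-J-1}-x'^{\,-J-1}\big)\ge\frac4J\big(x^{-J/2}-x'^{\,-J/2}\big)^2 .
\]
\end{lemma}
\begin{proof}
By symmetry assume $x\le x'$. The Cauchy--Schwarz inequality gives
\[
\big(x^{-J/2}-x'^{\,-J/2}\big)^2=\frac{J^2}4\Big(\int_x^{x'}t^{-J/2-1}dt\Big)^2\le\frac{J^2}{4(J+1)}(x'-x)\big(x^{-J-1}-x'^{\,-J-1}\big).\qedhere
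\]
\end{proof}

\begin{lemma}\label{lem:pool}
For every $c\in[N]$, the pool of Step 1 satisfies $\PP[|E\setminus\{c\}|<M]\le\delta$.
\end{lemma}
\begin{proof}
The size is binomial with mean $(N-1)p\ge2M+8\ln(1/\delta)$. By the Chernoff bound, it falls below half of its mean with probability at most $e^{-(N-1)p/8}\le\delta$.
\end{proof}

\section{Decomposition}

\begin{proof}[\bf Proof of Lemma~\ref{lem:onesided}]
Let $D$ and $D'$ differ at index $c$, and write $\PP_D,\PP_{D'}$ for the output laws. The set $E^-=E\setminus\{c\}$ is independent of the event $c\in E$. The measure $\nu=\E[\mu_{E^-}]$ is the same under both datasets. For $B\subseteq\cY$,
\[
\PP_D(B)=\tfrac9{10}\big((1-p)\nu(B)+p\,\E[\mu_{E^-\cup\{c\}}(B)]\big).
\]
By \eqref{eq:onesided} and Lemma~\ref{lem:pool}, the last expectation is at most $6\nu(B)+3\delta$. Also $\PP_{D'}(B)\ge\frac9{10}(1-p)\nu(B)$. Since $p=\varepsilon/10\le1/10$,
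\[
\PP_D(B)\le\Big(1+\frac{6p}{1-p}\Big)\PP_{D'}(B)+3p\delta\le(1+\varepsilon)\PP_{D'}(B)+\delta .
\]
The two executions have the same law when $c\notin E$, and $\PP_{D'}(\bot)\ge1/10$. Hence
\[
\PP_D(\bot)\le\PP_{D'}(\bot)+p\le(1+\varepsilon)\PP_{D'}(\bot).
\]
Adding the two bounds covers the events that contain $\bot$.
\end{proof}

\begin{lemma}\label{lem:faithful}
Under Condition~\ref{con:resample} or Condition~\ref{con:walk}, let $q$ be the expected number of probes in Step 3. Then the filter is $(K,1/(10q))$-faithful.
\end{lemma}
\begin{proof}
Let $D\sim\cD^N$, let $\A$ be $(K,\beta)$-private on average under $\cD$ with $\beta=1/(10q)$, and condition on a pool with $|E|>n$. The tuple $s$ is independent of $D$, so $y$ has the law of $\A(S)$ with $S\sim\cD^n$. We take $y^*=y$. If $|E|\le n$, we draw $y^*$ independently.

For a probe $(i,e)$ from $(s,y)$, the variables $(D_s,D_e,i,y)$ have the joint law in Definition~\ref{def:avg}. This probe therefore raises an alarm with probability at most $\beta$. The same holds for a resampling trial.

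Now consider a walk $s=s^{(0)},s^{(1)},\dots$. Given $D$, the pair $(s^{(0)},y)$ has density $a(y\mid s)/|\Omega_E|$. For each $y$, a step is a Metropolis update with a symmetric proposal, so it preserves the weights $a(y\mid\cdot)$. Thus $(D,s^{(k)},y)$ has the same law for every $k$, and every probe raises an alarm with probability at most $\beta$.

The number of trials and their lengths are independent of the outcomes of the probes. By a union bound, Step 3 fails with probability at most $q\beta=1/10$. Step 1 fails with probability at most $\delta\le1/20$ by Lemma~\ref{lem:pool}, and Step 4 with probability $1/10$. The total is at most $1/4$.
\end{proof}

\section{Resampling Audit}

\begin{proof}[\bf Proof of Theorem~\ref{thm:resample}]
Fix $c\in E$ with $|E^-|\ge M=2Kn$. Here $v_E$ and $F_E=\tau/(\tau+v_E)$ are numbers. A trial on $E$ uses $n+1$ uniformly random distinct indices. It avoids $c$ with probability $1-(n+1)/|E|\ge1/2$, and conditioned on this event it is a trial on $E^-$. Hence $v_E\ge v_{E^-}/2$ and $F_E\le2F_{E^-}$. For the signal part, this gives
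\[
\Gamma_{E,c}(y)\le F_E\,\bar a_{E^-}(y)\le2\,b_{E^-}(y).
\]

For the memorization part, draw $(s,y)$ as in Step 2 and draw $e$ uniformly from $E\setminus s$. When $c\in s$, let $s^e$ be $s$ with $c$ replaced by $e$. Conditioned on $c\in s$, which has probability $n/|E|$, the tuple $s^e$ is uniform on $\Omega_{E^-}$. Therefore
\[
\PP\big[c\in s,\ y\in B,\ a(y\mid s)\le Ka(y\mid s^e)\big]\le\frac{Kn}{|E|}\int_B\bar a_{E^-}\le\frac12\int_B\bar a_{E^-}.
\]
When $c\in s$, a probe selects the position of $c$ with probability $1/n$, so
\[
\PP\big[c\in s,\ a(y\mid s)>Ka(y\mid s^e)\big]\le nv_E .
\]
Adding these bounds and multiplying by $F_E$ yields
\[
\int_B\Psi_{E,c}\le\frac{F_E}2\int_B\bar a_{E^-}+\frac{nv_E\,\tau}{\tau+v_E}\le\mu_{E^-}(B)+\delta .
\]
Thus $\mu_E(B)\le3\mu_{E^-}(B)+\delta$, and Lemma~\ref{lem:onesided} gives privacy. The expected number of probes is $1/\tau=n/\delta$, so Lemma~\ref{lem:faithful} gives faithfulness. Each trial makes three calls.
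\end{proof}

\section{Walk Audit}

Fix a learner, a dataset, an output $y$, and $c\in E$ with $|E^-|\ge M$. Put $u=|E|-n$ and $\lambda=T/(T+1)$. A walk takes at least $k$ steps with probability $\lambda^k$. Since $u\ge18KJ\ell n-n$ and $K\ge2$,
\begin{equation}\label{eq:u}
u\ge3\ell(T+1)\qquad\text{and}\qquad u\ge4Kn .
\end{equation}
Write $\pi(s)=a(y\mid s)/|\Omega_E|$, $v(s)=v_E(s,y)$ and $F(s)=F_E(s,y)$. All sums range over tuples with $\pi(s)>0$, and the walk never leaves this set. Let $\kappa(s)$ be the probability that one probe from $s$ raises an alarm, and let $\Pi$ be the transition matrix of one step. If $s$ and $s'$ differ in exactly one position, then
\begin{equation}\label{eq:balance}
\pi(s)\Pi(s,s')=\frac{\min\{\pi(s),\pi(s')\}}{nu}=\pi(s')\Pi(s',s).
\end{equation}
All other off-diagonal entries of $\Pi$ vanish.

\subsection{First Stage: The Memorization Part}

\begin{lemma}[Energy Inequality]\label{lem:energy}
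Let $\cE=\frac12\sum_{s,s'}\pi(s)\Pi(s,s')\big(\sqrt{F(s)}-\sqrt{F(s')}\big)^2$. Then
\[
\frac4J\,\cE+\frac14\sum_{s:\,v(s)\le1/2}\pi(s)\kappa(s)F(s)\le\frac{b_E(y)}T .
\]
\end{lemma}
\begin{proof}
Let $s^{(1)}$ be the tuple after one step from $s$. Because the length of the walk is memoryless,
\[
v(s)=\lambda\,\E\big[\mathbf 1_{\rm alarm}+\mathbf 1_{\rm no\ alarm}\,v(s^{(1)})\big]
=\lambda\Big((\Pi v)(s)+\E\big[\mathbf 1_{\rm alarm}\,(1-v(s^{(1)}))\big]\Big).
\]
After an alarm, the move is accepted with probability less than $1/K\le1/2$. So the last expectation is at least $\kappa(s)(1-v(s))/2$. Put $w=\tau+v$. Since $\Pi w-w=\Pi v-v$ and $1/\lambda-1=1/T$,
\begin{equation}\label{eq:super}
(\Pi w-w)(s)+\tfrac12\kappa(s)(1-v(s))\le\frac{v(s)}T\le\frac{w(s)}T .
\end{equation}
Multiply \eqref{eq:super} by $\pi(s)h(s)$, where $h=F/w=\tau^Jw^{-J-1}$, and sum over $s$. The right side becomes $b_E(y)/T$. By \eqref{eq:balance} and Lemma~\ref{lem:power}, the first term becomes
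\[
\frac12\sum_{s,s'}\pi(s)\Pi(s,s')\big(w(s')-w(s)\big)\big(h(s)-h(s')\big)\ge\frac4J\,\cE .
\]
The second term becomes $\sum_s\pi(s)\kappa(s)F(s)\frac{1-v(s)}{2w(s)}$, and its summands are nonnegative. If $v(s)\le1/2$, then $w(s)\le1$ and $\frac{1-v(s)}{2w(s)}\ge\frac14$.
\end{proof}

\begin{proof}[\bf Proof of the first claim of Proposition~\ref{prop:walk}]
Abbreviate $\Gamma=\Gamma_{E,c}(y)$ and $\Psi=\Psi_{E,c}(y)$, so that $b_E(y)=\Gamma+\Psi$. If $v(s)>1/2$, then $F(s)\le(2\tau)^J=2^{-\ell}\le\delta$. Such tuples contribute at most $\delta\,\bar a_E(y)$ to $\Psi$.

Now take $s\ni c$ with $v(s)\le1/2$. For each of the $u$ indices $e\in E\setminus s$, let $s^e$ be $s$ with $c$ replaced by $e$. Call $e$ \emph{quiet} if $\pi(s)\le K\pi(s^e)$. A probe selects the position of $c$ with probability $1/n$, so the fraction of indices that are not quiet is at most $n\kappa(s)$. For a quiet index, $\pi(s)\le K\min\{\pi(s),\pi(s^e)\}$. Using $x^2\le2x'^2+2(x-x')^2$ and \eqref{eq:balance}, we get
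\[
\pi(s)F(s)\le2K\pi(s^e)F(s^e)+2Knu\,\pi(s)\Pi(s,s^e)\big(\sqrt{F(s)}-\sqrt{F(s^e)}\big)^2 .
\]
Averaging over all $u$ indices gives
\begin{align*}
\pi(s)F(s)\le{}&n\kappa(s)\pi(s)F(s)+\frac{2K}u\sum_{e\text{ quiet}}\pi(s^e)F(s^e)\\
&+2Kn\sum_{e\text{ quiet}}\pi(s)\Pi(s,s^e)\big(\sqrt{F(s)}-\sqrt{F(s^e)}\big)^2 .
\end{align*}
We sum this over all such $s$. A tuple that avoids $c$ equals $s^e$ for at most $n$ pairs $(s,e)$, one for each position. Each unordered pair $\{s,s^e\}$ occurs at most once. Therefore
\[
\Psi\le\delta\,\bar a_E(y)+n\sum_{s:\,v(s)\le1/2}\pi(s)\kappa(s)F(s)+\frac{2Kn}u\,\Gamma+2Kn\,\cE .
\]
By Lemma~\ref{lem:energy}, the sum is at most $4(\Gamma+\Psi)/T$, and $\cE\le J(\Gamma+\Psi)/(4T)$. Together with \eqref{eq:u}, this gives
\[
\Psi\le\delta\,\bar a_E(y)+\frac\Gamma2+\frac{(4+KJ/2)\,n}T(\Gamma+\Psi).
\]
Since $KJ\ge2$ and $T=5KJn$, the last coefficient is at most $1/2$. Rearranging yields $\Psi\le2\Gamma+2\delta\,\bar a_E(y)$.
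\end{proof}

\subsection{Second Stage: The Signal Part}

\begin{proof}[\bf Proof of the second claim of Proposition~\ref{prop:walk}]
Fix $s\not\ni c$ with $\pi(s)>0$, and write $v^-=v_{E^-}(s,y)$. Let $\zeta\in\{1,2,\dots\}\cup\{\infty\}$ be the time of the first alarm of a walk on $E^-$ that starts at $s$ and never stops. Then $v^-=\E\lambda^{\zeta}$.

While the walk on $E$ avoids $c$, each probe proposes $c$ with probability $1/u$. Conditioned on not proposing $c$, the step has the law of a step on $E^-$. Counting only the alarms that occur before $c$ is ever proposed, we obtain
\[
v(s)\ge\E\big[(\lambda(1-1/u))^{\zeta}\big].
\]
Let $\theta=1/(3\ell)$. By Bernoulli's inequality and \eqref{eq:u}, $\lambda^\theta\le1-\theta/(T+1)\le1-1/u$. Jensen's inequality then gives $v(s)\ge\E\lambda^{(1+\theta)\zeta}\ge(v^-)^{1+\theta}$. Since $\tau\le1$ and $x\mapsto x^{1+\theta}$ is convex,
\[
\tau+v(s)\ge\tau^{1+\theta}+(v^-)^{1+\theta}\ge2^{-\theta}(\tau+v^-)^{1+\theta}\ge(\tau/2)^{\theta}(\tau+v^-).
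\]
Finally, $(2/\tau)^J=2^{2J+\ell}\le2^{3\ell}$, so
\[
F_E(s,y)\le(2/\tau)^{\theta J}F_{E^-}(s,y)\le2F_{E^-}(s,y).
\]
Multiply by $a(y\mid s)$, sum over $s\in\Omega_{E^-}$, and use $|\Omega_E|\ge|\Omega_{E^-}|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:walk}]
Proposition~\ref{prop:walk} gives, for every $y$,
\[
b_E(y)\le3\,\Gamma_{E,c}(y)+2\delta\,\bar a_E(y)\le6\,b_{E^-}(y)+2\delta\,\bar a_E(y).
\]
Since $\bar a_E$ is a probability density, integration gives \eqref{eq:onesided}, and Lemma~\ref{lem:onesided} gives privacy. The expected number of probes is $JT/\tau=Q_J$, so Lemma~\ref{lem:faithful} gives faithfulness. After $a(y\mid s)$ has been evaluated once, each probe needs one new evaluation.
\end{proof}

\section{Lower Bounds}

Let $U\to\infty$ with all parameters of Theorem~\ref{thm:lower} fixed, and let $\cZ=\{0,1,\dots,U^2\}$. Let $R$ be a uniformly random $U$-element subset of $[U^2]$, let $\cD$ be uniform on $R$, and let $D\sim\cD^N$. The records of $D$ are distinct with probability $1-o(1)$, and we condition on this event. Then $D$ is a uniform tuple of distinct elements of $[U^2]$. Given $D$, any fixed element lies in $R\setminus D$ with probability $o(1)$. For $X\subseteq\cZ$, call a training set \emph{$X$-valid} if it consists of $n$ distinct elements of $X$.

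We use one observation repeatedly. The calls of an execution name at most $nQ$ records in expectation. Suppose that a hidden random set is conditionally independent of the execution and contains each fixed record with conditional probability $o(1)$. Then the execution names a member of this set with probability $o(1)$. Privacy and faithfulness are applied for each fixed value of the random choices that define the learner, and then averaged.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(a)]
Let $\cY=\cZ$, and let $y_0$ be uniform on $[U^2]$ and independent of everything else. Let $\A_X$ return $y_0$ on $X$-valid training sets and $0$ on all others. The learner $\A_R$ is $(2,(n+1)^2/U)$-private on average under $\cD$, and it returns $y_0$ with probability $1-o(1)$. By faithfulness, $\W^{\A_R}(D)=y_0$ with probability at least $3/4-o(1)$. The executions with $\A_R$ and $\A_D$ agree until a record of $R\setminus D$ is named, and the second is independent of $R$ given $D$. Hence
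\[
\PP[\W^{\A_D}(D)=y_0]\ge3/4-o(1).
\]

Let $t=\lfloor\varepsilon^{-1}\ln(\varepsilon/(8\delta))\rfloor$, and let $H$ be a uniformly random set of $\min\{t,N\}$ records of $D$. Let $\A'$ return $y_0$ on $D$-valid training sets that meet $H$, and $0$ on all others. The execution with $\A_D$ is independent of $H$ given $D$. It agrees with the execution with $\A'$ until it names a $D$-valid set that avoids $H$. A fixed $D$-valid set avoids $H$ with probability at most $e^{-tn/N}$. Thus
\[
\PP[\W^{\A'}(D)=y_0]\ge3/4-Qe^{-tn/N}-o(1).
\]

Let $D'$ be $D$ with the records of $H$ replaced by $0$. On input $D'$, the execution with $\A'$ agrees with the execution with the constant learner $0$ until a record of $H$ is named. Given $D'$, the latter execution is independent of $H$ and $y_0$. So $\PP[\W^{\A'}(D')=y_0]=o(1)$. Applying the DP inequality at most $t$ times gives
\[
\PP[\W^{\A'}(D)=y_0]\le e^{t\varepsilon}\,o(1)+\delta\sum_{j<t}e^{j\varepsilon}\le o(1)+\frac{\delta e^{t\varepsilon}}\varepsilon\le\frac18+o(1).
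\]
Letting $U\to\infty$ yields $Qe^{-tn/N}\ge5/8$, so $tn/N\le\ln(2Q)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(b)]
Let $I=\cZ^n\times[U]$ and $\cY=\{0,1,\dots,U|I|\}$. Let $\phi$ be a uniformly random injection from $I$ into the nonzero elements of $\cY$, which we call labels. Define two learners, both returning $0$ on training sets that are not $X$-valid. On an $X$-valid set $S$, the learner $\A^0_X$ returns $\phi$ of a uniform element of $I$, and $\A^1_X$ returns $\phi(S,k)$ for a uniform $k\in[U]$.

As in part (a), $\A^0_R$ is $(2,o(1))$-private on average, and $\W^{\A^0_D}(D)\in\phi(I)$ with probability at least $3/4-o(1)$. Given the execution, a label that no call returned lies in $\phi(I)$ with probability at most $1/U$. So with probability at least $3/4-o(1)$, the output is a label returned by some call.

Under both $\A^0_D$ and $\A^1_D$, the returned labels are uniformly random and distinct until an element of $I$ is drawn twice. By Markov's inequality there are at most $U^{1/4}$ calls with probability $1-o(1)$. Among that many calls, a repetition has probability at most $U^{-1/2}$. The two executions can therefore be coupled to agree with probability $1-o(1)$. Hence, with probability at least $3/4-o(1)$, the output of $\W^{\A^1_D}(D)$ is $\phi(S,k)$ for a $D$-valid set $S$.

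Let $c$ be uniform in $[N]$ and let $B=\{\phi(S,k):S\text{ contains }D_c\}$. Then
\[
\PP[\W^{\A^1_D}(D)\in B]\ge\frac{3n}{4N}-o(1).
\]
Let $D'$ be $D$ with $D_c$ replaced by $0$. On input $D'$, the executions with $\A^1_D$ and $\A^1_{D\setminus\{D_c\}}$ agree until $D_c$ is named. Given $D'$, the latter execution and $\phi$ are jointly independent of $D_c$, and the output determines at most $n$ records through $\phi^{-1}$. So $\PP[\W^{\A^1_D}(D')\in B]=o(1)$. Privacy now gives $3n/(4N)\le\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(c)]
Let $\A$ return its first record. This learner is $(2,1/n)$-private on average under every distribution, and it does not depend on $R$. By faithfulness, the output lies in $R$ with probability at least $3/4-o(1)$. It lies in $R\setminus D$ with probability $o(1)$. For a uniform $c\in[N]$, it therefore equals $D_c$ with probability at least $3/(4N)-o(1)$. After $D_c$ is replaced by $0$, this probability is $o(1)$. Privacy gives $3/(4N)\le\delta$.
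\end{proof}

\section{Applications}

\begin{proof}[\bf Proof of Corollary~\ref{cor:blackbox}]
Let $\A(S)=f(S)+\mathcal N(0,\sigma^2I_d)$. Each call to $\A$ costs one evaluation of $f$. Given $(S,z,i)$, the coefficient $\Phi_i$ has law $\mathcal N(r^2/2,r^2)$, where $r=\|f(S)-f(S^{i\leftarrow z})\|_2/\sigma$. Outside an event of probability $\beta/2$, we have $r^2\le1/(8\ln(2/\beta))\le1$. In that case
\[
\PP[\Phi_i>\ln3]\le\PP[\mathcal N(0,r^2)>1/2]\le e^{-1/(8r^2)}\le\beta/2 .
\]
So $\A$ is $(3,\beta)$-private on average. Apply Theorem~\ref{thm:walk} with $K=3$ and $J=\ell$, for which $Q_J=60\ell^2n$.
\end{proof}

The next lemma is a version of the known fact that DP implies perfect generalization \cite{rogers2016,bun2023,ghazi2023b}. We prove the form that we need.

\begin{lemma}\label{lem:user}
Let $\beta\in(0,1)$, and let $\A$ be item-level $(\varepsilon_1,\delta_1)$-DP with $0<\varepsilon_1\le(8m\ln(20/\beta))^{-1/2}$ and $\delta_1\le\beta\varepsilon_1/(80m)$. View $\A$ as a learner whose records are users with $m$ items. Then $\A$ is $(8,\beta)$-private on average under $\cD^m$ for every $\cD$.
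\end{lemma}
\begin{proof}
Fix the position $i$, the other users, and $m$ pairs of items $(x_j^{+},x_j^{-})$. For $\omega\in\{\pm1\}^m$, let $a_\omega$ be the output density when user $i$ holds $(x_j^{\omega_j})_{j\le m}$. By exchangeability, it suffices to show that $a_\omega(y)>e^2a_{-\omega}(y)$ has probability at most $\beta$ when $\omega$ is uniform and $y\sim a_\omega$. Call this joint law $\PP_1$. Let $\PP_0$ be the law under which $\omega$ is uniform and $y\sim\bar a=\E_\omega a_\omega$ is independent of $\omega$.

Let $L_j$ be the density of $\PP_1$ with respect to $\PP_0$ on the variables $(y,\omega_1,\dots,\omega_j)$. Then $L_0=1$ and $L_m=a_\omega(y)/\bar a(y)$. Let $p_j^{\pm}$ be the $\PP_1$-density of $y$ given $\omega_1,\dots,\omega_{j-1}$ and $\omega_j=\pm1$. We have
\[
L_j=L_{j-1}(1+\omega_jg_j),\qquad g_j=\frac{p_j^+(y)-p_j^-(y)}{p_j^+(y)+p_j^-(y)},
\]
with $g_j=0$ if the denominator vanishes.

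The laws $p_j^+$ and $p_j^-$ are matching mixtures over neighboring inputs, so they are $(\varepsilon_1,\delta_1)$-indistinguishable. On $B=\{y:g_j>\varepsilon_1\}$ we have $p_j^-\le e^{-2\varepsilon_1}p_j^+$. Hence $p_j^+(B)\le e^{-\varepsilon_1}p_j^+(B)+\delta_1$, and so $p_j^-(B)\le p_j^+(B)\le2\delta_1/\varepsilon_1$. The case $g_j<-\varepsilon_1$ is symmetric. Thus
\begin{equation}\label{eq:large}
\sum_{j\le m}\PP_1[|g_j|>\varepsilon_1]\le4m\delta_1/\varepsilon_1\le\beta/20 .
\end{equation}

Put $\tilde g_j=g_j\mathbf 1\{|g_j|\le\varepsilon_1\}$ and $\tilde L_j=\prod_{k\le j}(1+\omega_k\tilde g_k)$. Given $(y,\omega_1,\dots,\omega_{j-1})$, the variable $\omega_j\tilde g_j$ lies in $[-\varepsilon_1,\varepsilon_1]$. Its conditional mean is $0$ under $\PP_0$ and $\tilde g_j^2$ under $\PP_1$. Also $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. So under either law, $\ln\tilde L_j$ is within $2m\varepsilon_1^2\le1/2$ of a martingale, and the maximal Azuma--Hoeffding inequality gives
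\begin{equation}\label{eq:azuma}
\PP\Big[\max_j|\ln\tilde L_j|>1\Big]\le2e^{-1/(8m\varepsilon_1^2)}\le\beta/10 .
\end{equation}

By \eqref{eq:large} and \eqref{eq:azuma}, $\PP_1[L_m>e]\le\beta/10+\beta/20$. Next, suppose that $L_m<1/e$ and that the event in \eqref{eq:azuma} does not occur. Then some $j$ has $|g_j|>\varepsilon_1$, and the first such $j$ has $L_{j-1}=\tilde L_{j-1}\ge1/e$. A change of measure gives
\[
\PP_0[|g_j|>\varepsilon_1,\ L_{j-1}\ge1/e]\le e\,\PP_1[|g_j|>\varepsilon_1],
\]
so $\PP_0[L_m<1/e]\le\beta/10+e\beta/20$.

If $a_\omega(y)>e^2a_{-\omega}(y)$, then either $L_m>e$, or $L_m\le e$ and $a_{-\omega}(y)/\bar a(y)<1/e$. The law $\PP_0$ is invariant under $\omega\mapsto-\omega$. Therefore
\[
\PP_1\big[a_\omega(y)>e^2a_{-\omega}(y)\big]\le\PP_1[L_m>e]+e\,\PP_0[L_m<1/e]\le\Big(\frac{1+e}{10}+\frac{1+e^2}{20}\Big)\beta\le\beta .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:user}]
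Treat each user as one record. Combine Lemma~\ref{lem:user} with Theorem~\ref{thm:walk} for $K=8$ and $J=\ell$, for which $Q_J=160\ell^2n$.
\end{proof}

\end{document}
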